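# Logarithmic Time and Near-Linear Space for Linear Multiclass Prediction with a Relative Margin in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension $d$, the known ways to evaluate an arbitrary $K$-class linear classifier in logarithmic time use space about $K^{\lceil d/2\rceil}$. We show that $O(K\log^dK)$ suffices on inputs with a constant *relative margin*. This affine-invariant condition excludes only $\epsilon$ of the correctly classified mass when the classes, or the inputs, are log-concave. For inputs with a log-concave density, space $O(K)$ suffices to return the top class with probability $1-\epsilon$. We also give a learner that works for every distribution. It uses $O(K^{1+\eta})$ i.i.d. examples and space, spends $O(\log K)$ time per example and per prediction, and comes within $\epsilon$ of the best relative-margin error in expectation. The constants depend on $d$, the margin, $\epsilon$ and $\eta$.

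## 1 Introduction

How much memory does it take to match a $K$-class linear classifier in $O(\log K)$ time? The one-against-all (OAA) rule stores $K$ affine scores and evaluates all of them. Daumé, Karampatziakis, Langford and Mineiro [1] ask for a replacement with four properties.

- **Accuracy:** its error is close to that of OAA.
- **Speed:** training and prediction take about $\log K$ time per example.
- **Online use:** it can be trained on a stream.
- **Space:** it is not much larger than OAA.

Their Recall Tree approaches these goals experimentally. Its analysis assumes that every split gains $\gamma$ in entropy, and for uniform labels the error bound needs $K^{\Theta(1/\gamma)}$ nodes. Computational geometry avoids that assumption, but pays for logarithmic time with space about $K^{\lceil d/2\rceil}$. Neither result gives near-linear space in general.

We show that the dimension can be removed from the exponent of $K$. All that is needed is that each class remain correctly classified when it is enlarged by a small fraction of *its own* extent. We call that fraction the relative margin. Classes may be arbitrarily thin, arbitrarily close together, and of unrelated sizes and orientations.

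The reason is that the maximum of the scores is convex. Its second differences define a norm at every point and scale, and in a grid drawn in the right norm, small pieces of classes rarely cross a grid line. This gives a separator theorem for linear classifiers.

We prove the following.

- **Representation** (Theorem 2). For fixed $d$ and relative margin, every linear classifier has a one-against-some tree with $O(K\log^dK)$ nodes and $O(\log K)$ prediction time that is exact on the classes. If each class lies in a flat of bounded dimension, size and time are also polynomial in $d$.
- **Linear space** (Theorem 3). For fixed $d$ and $\epsilon$, and inputs with a log-concave density, $O(K)$ space and $O(\log K)$ time suffice to return the top class with probability $1-\epsilon$.
- **Learning** (Theorem 4). For fixed $d$, relative margin, $\epsilon$ and $\eta$, one pass over i.i.d. data gives expected error within $\epsilon$ of the best relative-margin error. It takes $O(\log K)$ time per example and $O(K^{1+\eta})$ space, and label noise may be arbitrary.

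For example, take $K$ Gaussian classes in fixed dimension, with any means and covariances. The learner comes within $\epsilon$ of the error of the best linear OAA classifier, without ever scoring all the classes.

### 1.1 Prior Work

The closest work in learning is the Recall Tree [1] and the LOMTree [2, 3], whose guarantees rest on weak learning assumptions. Khanna, Padaki and Waingarten [4] study learned partition trees for nearest neighbor search, and show that finding a good balanced halfspace cut is NP-hard when the dimension is part of the input.

Evaluating a linear classifier exactly is ray shooting in a polytope, and includes nearest neighbor search. The classical structures take logarithmic time with space $K^{\lceil d/2\rceil+\eta}$, or near-linear space with time $K^{1-1/\lceil d/2\rceil+\eta}$ [5, 6].

Approximate nearest neighbor search achieves logarithmic time in near-linear space [7, 8], but it controls the distance and not the label. If the sites are evenly spaced on one edge of a square and the query is uniform, a constant fraction of the sites are valid answers to a typical query.

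Clarkson [9] returns the exact neighbor with high probability when sites and queries are exchangeable. The lower levels of our linear-space structure borrow his lists built from sample queries, and resemble the layers of [10]. Our sites are arbitrary.

Small partitions and separators are known for *fat* objects [11, 12]. Disjointness and convexity alone are not enough: $n$ disjoint segments in $\mathbb R^3$ can force a binary space partition of size $\Omega(n^{3/2})$ [13]. Our separator follows the smallest-ball argument in [14], with balls replaced by a form of Macbeath region. Lemma 2 is a version of the standard containment property of those regions [15], which has been used for approximate polytope membership [16].

Margins normalized by the spread of all the data appear in [17, 18], whereas ours uses the spread of a single class. The learner uses barycentric spanners [19], and its guessing step is in the spirit of list-decodable filtering [20].

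## 2 The Grid Tree Algorithm

This section describes the trees and how they are built. Section 3 gives the guarantees. Time and space are measured on a real RAM, and $K\ge2$.

A *linear classifier* $s$ consists of affine scores $s_1,\dots,s_K$ on $\mathbb R^d$. The cell of class $y$ is
$$C_y=\{x: s_y(x)>s_{y'}(x)\text{ for all }y'\ne y\}.$$
Its error is $\mathrm{err}(s)=\Pr[x\notin C_y]$, so ties count as errors.

A *grid router* applies an invertible affine map to $x$. If the image lies in $[0,12d+1)^d$, the router reports the unit cube containing it. Otherwise it reports "outside". It therefore splits $\mathbb R^d$ into $R=(12d+1)^d+1$ *parts* using $d$ inner products. Only nonempty children are stored, in a trie, so a step takes $O(d^2)$ time. A router *cuts* a set if the set meets more than one part.

A *piece* is a compact convex set with a label. An *item* is a piece together with a point in it. A router *sends* an item to the part containing its point, and cuts the item if it cuts its piece.

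**Building from known scores.** Cover each class by small pieces, make each piece an item, and call Build. To predict, follow the routers, collect the candidates on the path, and return the candidate with the largest score.

```
Build(I)
  if I is empty: return nothing
  if one label y holds more than half of I:
      return a node with candidate y, followed by Build(the other items)
  take the router given by Theorem 1
  return it, with Build(items whose piece meets A) under each part A
```

**Learning the pieces.** The learner has no scores. From an initial sample it stores the first $t$ points of each class. Each affinely independent subset $v_0,\dots,v_j$ of them spans a *frame*
$$\Big\{v_0+\sum_{i=1}^j a_i(v_i-v_0):\ |a_i|\le1\Big\}.$$
A regular grid on the coefficients divides each frame into pieces. The learner then draws $m$ training examples. An example $(x,y)$ gets one item for each frame of class $y$ containing $x$, formed from $x$ and a piece of that frame containing it.

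**Learning the routers.** The subroutine Routers$(I)$ lists a constant number of grid routers that approximate all grid routers on $I$. The tree is grown as follows, with parameters set in Appendix B. Its rules predict directly, and its leaves predict an arbitrary label.

```
Grow(I)                                       // I: the live items
 1  discard items cut by more than c routers on this path
 2  if I is empty, or b guesses were made on this path: return a leaf
 3  if some piece P, with label y, occurs in at least β|I| items:
 4      W ← the items with point in P and label other than y
 5      if |W| ≤ δβ|I|: return the rule "if x ∈ P, predict y",
                        followed by Grow(items with point outside P)
 6      return Guess(the items with piece P; W)
 7  if a router in Routers(I) cuts at most ζ|I| items
            and sends at most (1−δ/4)|I| items to each part:
 8      return it, with Grow(items sent to A) under each part A
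 9  return Guess(I; the cut set of each router in Routers(I)
                    that cuts more than ζ|I| items)
```

**Guessing the noise.** Noisy items can make every router look bad. Guess tries each of its options in turn, deleting that set from $I$ and calling Grow on the rest. It keeps the subtree with the fewest mistakes on the training examples that reach this position. A constant number $b$ of guesses per path will be enough.

## 3 Theoretical Analysis

### 3.1 Relative Margin

Write $G-G=\{x-x':x,x'\in G\}$.

**Definition 1.** A compact convex set $G$ has *relative margin* $\theta$ for class $y$ if
$$G+\theta(G-G)\subseteq C_y.$$
The relative-margin error $\mathrm{err}_\theta(s)$ is the infimum of $\Pr[x\notin G_y]$ over all choices of such sets $G_1,\dots,G_K$, which may be empty.

Equivalently, each gap $s_y-s_{y'}$ stays above $\theta$ times its own variation over $G$. For data in the unit ball, a Euclidean margin greater than $\gamma$ gives relative margin $\gamma/2$, but allows at most $(1+1/\gamma)^d$ classes. A relative margin puts no limit on $K$. It also holds automatically for most of a log-concave distribution.

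**Lemma 1.** *Let $\nu$ have a log-concave probability density on an $r$-dimensional flat, $r\ge1$, vanishing outside a convex set $C$. For $0<\delta<1/2$, put*
$$\lambda=2r\ln2+2\ln\frac2\delta,\qquad \theta(r,\delta)=\frac{\delta}{2(r+2)(r+\lambda)}.$$
*With $\theta=\theta(r,\delta)$, the flat contains a compact convex $G$ such that $\nu(G)\ge1-\delta$ and $G+\theta(G-G)\subseteq C$. Moreover, every closed halfspace meeting $G$ has mass at least $e^{-\lambda}\theta^r/4$.*

*Proof.* Let $p$ be the density and $p^*$ its supremum. For every $x_1$,
$$\int\sqrt{p(x)p(x_1)}\,dx\le\int p\Big(\frac{x+x_1}2\Big)dx=2^r.$$
So $p^*$ is finite and $\int\sqrt{p\,p^*}\le2^r$. The convex set $\Omega=\{p>e^{-\lambda}p^*\}\subseteq C$ therefore misses mass at most $e^{-\lambda/2}2^r=\delta/2$. It has finite positive volume, so it is bounded.

Put the origin at the centroid of $\Omega$. The Minkowski–Radon inequality gives $-\bar\Omega\subseteq r\bar\Omega$. Let $\rho=(r+2)\theta$ and $G=(1-\rho)\bar\Omega$. Then
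$$G+\theta(G-G)\subseteq\big(1-\rho+(r+1)\theta\big)\bar\Omega=(1-\theta)\bar\Omega\subseteq\Omega.$$
For $x\in\Omega$ we have $p((1-\rho)x)\ge p(x)^{1-\rho}p(0)^\rho\ge e^{-\rho\lambda}p(x)$. Hence
$$\nu(G)\ge(1-\rho)^re^{-\rho\lambda}\nu(\Omega)\ge(1-\delta/2)^2\ge1-\delta.$$

A closed halfspace containing $x\in G$ contains at least half of the symmetric set $x+\theta(G-G)\subseteq\Omega$. Its mass is at least $\frac12e^{-\lambda}p^*\theta^r\,\mathrm{vol}(G)$, and $p^*\mathrm{vol}(G)\ge\nu(G)\ge1/2$. ∎

**Proposition 1.** *Suppose that either*

1. *each class-conditional distribution is log-concave on a flat of dimension at most $r$, or*
2. *the marginal of $x$ is log-concave on such a flat, with arbitrary labels.*

*Then every linear classifier satisfies $\mathrm{err}_\theta(s)\le\mathrm{err}(s)+\delta$ for $\theta=\theta(r,\delta)$.*

*Proof.* Conditioning on a convex set preserves log-concavity. Apply Lemma 1 to the distribution of class $y$, or to the marginal, conditioned on $C_y$. The sets $C_y\setminus G_y$ cost at most $\delta$ in total. For a point mass take $G_y$ to be that point, and for a cell of mass zero take $G_y=\emptyset$. ∎

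### 3.2 A Separator for Linear Classifiers

For a convex $f:\mathbb R^d\to\mathbb R$ and $h>0$, define
$$\phi_x(z)=f(x+z)+f(x-z)-2f(x),\qquad B_h(x)=\{z:\phi_x(z)\le h\}.$$
The function $\phi_x$ is convex, even and zero at the origin. So $B_h(x)$ is a closed symmetric convex neighborhood of the origin, and $B_h(x)\subseteq2B_{h/2}(x)$. These sets change slowly with $x$, however irregular $f$ is.

**Lemma 2.** *If $w\in\frac16B_h(x)$, then $\frac13B_h(x)\subseteq B_h(x+w)\subseteq3B_h(x)$.*

*Proof.* We prove the first inclusion assuming only $w\in\frac12B_h(x)$. Subtracting a supporting affine function does not change second differences, so assume $f\ge0$ and $f(x)=0$. Then $f(x+2w)\le h$. For $z\in B_h(x)$, convexity gives
$$f(x+w\pm z/2)\le\tfrac12f(x+2w)+\tfrac12f(x\pm z).$$
Adding the two inequalities yields $\phi_{x+w}(z/2)\le3h/2$, and so $\phi_{x+w}(z/3)\le h$.

If $w\in\frac16B_h(x)$, this inclusion shows that $-w\in\frac12B_h(x+w)$. Exchanging $x$ and $x+w$ gives the second inclusion. ∎

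**Theorem 1.** *Let $0<\zeta\le1$ and $L\ge432d^3/\zeta$. Take a finite nonempty multiset of items whose pieces have relative margin $L$ for their labels under one linear classifier. If no label holds more than half of the items, then some grid router*

1. *sends at most half of the items to each part, and*
2. *makes the average number of parts met by an item's piece at most $1+\zeta$.*

*In particular, it cuts at most a $\zeta$ fraction of the items.*

*Proof.* Let $U$ be a ball containing $P+L(P-P)$ for every piece $P$, and put
$$f=\max_ys_y+\mathrm{dist}(\cdot,U).$$
The distance term makes every $B_h(x)$ bounded. Since $f$ is affine on $P+L(P-P)$,
$$L(P-P)\subseteq B_h(z)\qquad\text{for all }z\in P\text{ and }h>0.\tag{1}$$

*Choosing the scale.* Call $h$ *crowded* if, for some item point $x$, the set $x+\frac1{12d}B_h(x)$ contains the points of more than half of the items. All large $h$ are crowded. If item points $x,x'$ have labels $y\ne y'$, then
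$$\phi_x(x'-x)\ge s_{y'}(x')-s_y(x')>0.$$
So for small $h$ each of these sets contains a single label, and $h$ is not crowded. Choose a crowded $h$ for which $h/2$ is not crowded. Put the origin at its witness $x$, and write $B=B_h(0)$.

*Drawing the grid.* By John's theorem we can choose coordinates with $\mathbb B\subseteq B\subseteq\sqrt d\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Put
$$a=\frac1{12\sqrt d},\qquad u=\frac a{6d}.$$
Draw $\xi_1,\dots,\xi_d$ independently and uniformly from $(0,u)$. Take the box with lowest corner $(-a-\xi_i)_i$, made of $12d+1$ cubes of side $u$ in each direction. It contains $[-a,a]^d\supseteq\frac1{12d}B$, and lies in $[-2a,2a]^d\subseteq\frac16B$.

*Balance.* Fewer than half of the items are sent outside the box. Suppose that a cube contains an item point $z$. The cube has diameter $1/(72d)$, and Lemma 2 gives $B\subseteq3B_h(z)\subseteq6B_{h/2}(z)$. So the cube lies in
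$$z+\tfrac1{72d}B\subseteq z+\tfrac1{12d}B_{h/2}(z).$$
As $h/2$ is not crowded, it receives at most half of the items. This holds for every $\xi$.

*Cuts.* A piece that misses $\frac16B$ meets only the outside part. If $P$ contains $z\in\frac16B$, then (1) and Lemma 2 give
$$L(P-P)\subseteq B_h(z)\subseteq3B\subseteq3\sqrt d\,\mathbb B.$$
Each coordinate projection of $P$ thus has length at most $3\sqrt d/L\le u\zeta/(2d)$. In expectation it meets at most $1+\zeta/(2d)$ intervals of the infinite shifted grid. Every part is a union of cubes of that grid. By independence, $P$ meets at most $(1+\zeta/(2d))^d\le1+\zeta$ parts in expectation. Some $\xi$ attains this bound on average over the items. ∎

### 3.3 One-Against-Some Prediction

Theorem 1 asks for a large relative margin. We get one by subdividing, because a small piece of a class can be enlarged many times before it leaves the cell.

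**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\theta\le1$ and $1\le r\le d$. Let $G_1,\dots,G_K$ have relative margin $\theta$ under a linear classifier on $\mathbb R^d$, and let each have dimension at most $r$. Put*
$$D=\big\lceil C(\ln K+r\ln(2d/\theta))\big\rceil.$$
*Then there is a tree with at most $6K(Cd^3D/\theta)^r$ nodes, and at most $D$ routers and candidates on any path, that predicts $y$ for every $x\in G_y$. Prediction takes $O(d^2D)$ time, and each node takes $O(d^2)$ space.*

*Proof.* Put $\zeta=1/D$, $L=432d^3D$ and $\rho=\theta/(2L)$. For nonempty $G_y$, the set $Z=G_y-G_y$ is the unit ball of a norm on a space of dimension at most $r$. In that norm $G_y$ has diameter at most $1$. By the volume bound for packings, it is covered by at most $(1+2/\rho)^r$ pieces $P=G_y\cap(v+\rho Z)$ with $v\in G_y$. Each has relative margin $L$, since
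$$P+L(P-P)\subseteq G_y+\theta Z.$$
There are $n\le K(1729d^3D/\theta)^r$ pieces in total. Run Build on them.

A piece that meets a part is either sent there or cut. So each step keeps at most a fraction $1/2+\zeta\le3/4$ of the items on any path. Using $r\ln D\le r\ln(8r)+D/8$, a path has at most
$$1+4\ln n\le1+4\ln K+4r\ln(13832d^4/\theta)+D/2\le D$$
nodes when $C$ is large.

A router multiplies the total number of items by at most $1+\zeta$, and a candidate node removes at least one. By induction on depth, there are at most $n(1+\zeta)^D\le en$ candidate nodes. Each router has at least two nonempty children, and each nonempty subtree contains a candidate node. So there are at most $2en\le6n$ nodes.

Finally, let $x\in G_y$. A piece with label $y$ containing $x$ follows the path of $x$ until $y$ becomes a candidate. Since $x\in C_y$, this candidate has the largest score. ∎

For fixed $d$ and $\theta$, the space is $O(K\log^dK)$. The exponent is really the dimension of the classes. By Proposition 1, log-concave classes on $r$-dimensional flats admit error $\mathrm{err}(s)+\epsilon$ with space $K(2d\log_2K/\epsilon)^{O(r)}$.

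When the inputs themselves are log-concave, the logarithms in the space bound can be removed.

**Theorem 3.** *Fix $d$ and $0<\epsilon<1$. For any $K$ distinct affine scores and any distribution $\mu$ with a log-concave density on $\mathbb R^d$, there is a structure of size $O(K)$, with worst-case prediction time $O(\log K)$, that returns $\arg\max_ys_y(x)$ with probability at least $1-\epsilon$ over $x\sim\mu$.*

The proof is in Appendix A. The scores $s_y(x)=2v_y\cdot x-\|v_y\|^2$ give the same result for the exact nearest neighbor among arbitrary distinct sites $v_y$.

### 3.4 Learning with Arbitrary Noise

Theorem 1 applies to any collection of pieces that fit a common classifier. So if the learner finds no good router, a substantial set of its pieces must be wrong. This limits how often it has to guess.

**Theorem 4.** *Fix $d$ and $\theta,\epsilon,\eta\in(0,1)$. For every $K$ and every distribution on $\mathbb R^d\times\{1,\dots,K\}$, the learner of Section 2 returns a tree $\tau$ with*
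$$\mathbb E\,\mathrm{err}(\tau)\le\inf_s\mathrm{err}_\theta(s)+\epsilon.$$
*It uses $O(K^{1+\eta})$ i.i.d. examples, memory and total time. It can be run in one pass with $O(\log K)$ time per example, and $\tau$ predicts in $O(\log K)$ time.*

The proof is in Appendix B. Under either hypothesis of Proposition 1, choosing $\theta$ as a function of $d$ and $\epsilon$ gives
$$\mathbb E\,\mathrm{err}(\tau)\le\inf_s\mathrm{err}(s)+2\epsilon,$$
with no margin assumption.

## 4 Comparison with Other Algorithms

We report no experiments. The table compares orders of growth in $K$ for fixed $d\ge3$, $\theta$, $\epsilon$ and $\eta$. Every row except the last starts from known scores.

| Method | Guarantee | Prediction time | Space |
|---|---|---|---|
| OAA | exact everywhere | $K$ | $K$ |
| Ray shooting [5, 6] | exact everywhere | $\log K$ | $K^{\lceil d/2\rceil+\eta}$ |
| Ray shooting [6] | exact everywhere | $K^{1-1/\lceil d/2\rceil+\eta}$ | $K^{1+\eta}$ |
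| Theorem 2 | exact on sets with relative margin $\theta$ | $\log K$ | $K\log^dK$ |
| Theorem 3 | exact with probability $1-\epsilon$, log-concave inputs | $\log K$ | $K$ |
| Theorem 4 | expected error at most $\inf_s\mathrm{err}_\theta(s)+\epsilon$ | $\log K$ | $K^{1+\eta}$ |

Theorems 2 and 3 bound storage and prediction time, and make no claim about construction time. The constants in Theorem 4 are far too large for practice. Its one-pass form buffers examples and builds the tree in the background, so it offers no guarantee on nonstationary data.

## 5 Conclusion

In fixed dimension and under a relative margin, the accuracy of linear OAA is compatible with logarithmic training and prediction time, one pass over the data, and near-linear space. Log-concave classes or inputs supply the margin automatically. The routers are multiway splits, a direction suggested in [1].

Two questions remain. Can linear space be reached under a relative margin alone? Can the learner be made polynomial in $d$ when the classes have bounded dimension, as the trees of Theorem 2 are?

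## A Proof of Theorem 3

Constants depend only on $d$ and $\epsilon$. Assume $K\ge4$ and put $j=\lceil d\log_2\log_2K\rceil$. Let $Y_0$ contain all the classes, and let $Y_{i+1}$ be a uniformly random subset of $Y_i$ of size $\lceil|Y_i|/2\rceil$. Then $|Y_i|\le K2^{-i}+1$. Write $w_i(x)$ for the class of $Y_i$ with the largest score. Ties have probability zero.

**The top level.** Apply Lemma 1 to each cell of the classifier restricted to $Y_j$, and then apply Theorem 2. The resulting tree computes $w_j(x)$ with probability at least $1-\epsilon/2$. It takes $O(\log K)$ time and $O(|Y_j|\log^dK)=O(K)$ space.

**From $w_{i+1}$ to $w_i$.** Put $\delta_i=\epsilon/(12(i+1)^2)$. For each $y\in Y_{i+1}$ that wins with positive probability, let $\nu_y$ be $\mu$ conditioned on $w_{i+1}(x)=y$. This distribution is log-concave. Draw $V_i$ independent points from it.

By the $\epsilon$-net theorem [21], $O(\alpha^{-1}\log(1/(\alpha\delta_i)))$ sample points meet every halfspace of mass at least $\alpha$, with probability at least $1-\delta_i$. Take $\alpha$ to be the halfspace bound of Lemma 1 with $\delta=\delta_i$. For some $V_i=\delta_i^{-O(1)}$, the convex hull of the points then contains the set $G$ of that lemma with probability at least $1-\delta_i$. So the hull misses expected $\nu_y$-mass at most $2\delta_i$.

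Let $A_i(y)$ list the classes of $Y_i$ that beat $y$ at one or more of these points. Scores are affine, so a class that beats $y$ anywhere in the hull is on the list. Thus, if $w_{i+1}(x)=y$ and $x$ lies in the hull, scoring $A_i(y)\cup\{y\}$ finds $w_i(x)$.

**List lengths.** Draw $x\sim\mu$, put $y=w_{i+1}(x)$, and let $v$ be any one of the points drawn for $y$. Given the subsets, $v$ has law $\mu$. It is therefore independent of the subsets. For fixed $v$ and $Y_i$, the expected number of classes of $Y_i$ ranked above all of $Y_{i+1}$ is
$$\frac{|Y_i|-|Y_{i+1}|}{|Y_{i+1}|+1}\le1.$$
Hence $\mathbb E|A_i(w_{i+1}(x))|\le V_i$. Replace each list longer than $V_i/\delta_i$ by the empty list. By Markov's inequality, this affects a query with probability at most $\delta_i$.

**Totals.** The failure probability, over the construction and the query, is at most $\epsilon/2+3\sum_i\delta_i<\epsilon$. Some outcome of the construction attains this bound. For every outcome, the lists at level $i$ have length $O((i+1)^k)$ for a constant $k$. Their total size is
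$$\sum_{i<j}(K2^{-i}+1)\,O\big((i+1)^k\big)=O(K),$$
and scanning one list per level takes $O(j^{k+1})=O(\log K)$ time. ∎

## B Proof of Theorem 4

We prove excess error $6\epsilon$, using $O(m)$ examples and $O(m\log K)$ time and memory, where $m=\lceil C_0K^{1+\eta}\rceil$. Replacing $\epsilon$ by $\epsilon/6$ and $\eta$ by $\eta/2$ gives the theorem.

Set the following constants, in this order:
$$t=\Big\lceil\frac{d+1}\epsilon\Big\rceil,\quad M=(t+1)^{d+1},\quad\delta=\frac\epsilon M,\quad\zeta=\frac{\eta\delta^2}{16\ln R},\quad L=\frac{864d^3}{\delta\zeta},$$
$$q=\Big\lceil\frac{2d(L+1)}\theta\Big\rceil,\quad Q=Mq^d,\quad\beta=\frac\delta{2Q},\quad\kappa=\min(\delta\beta,\zeta),\quad b=\Big\lceil\frac1{\delta\kappa}\Big\rceil.$$
The constant $C_0$ is chosen last. Also put
$$T=1+\frac4\delta\ln(Mm),\qquad c=\frac{\zeta T}\delta.$$

The initial sample has $\lceil Kt/\epsilon\rceil$ examples. Each frame is divided by splitting every coefficient range into $q$ equal intervals. A class then has at most $M$ frames and $Q$ pieces, and there are $N\le Mm$ items.

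Fix a classifier $s$ and sets $G_y$ with relative margin $\theta$. Call a piece, and its items, *good* if the piece has relative margin $L$ for its label under $s$. The learner does not know which items are good.

### B.1 Most examples in the sets $G_y$ have a good item

Suppose that $x\in G_y$ lies in a piece $P$ of a frame spanned by points of $G_y$. Then $P-P\subseteq\frac{2d}q(G_y-G_y)$, so
$$P+L(P-P)\subseteq x+(L+1)(P-P)\subseteq G_y+\theta(G_y-G_y)\subseteq C_y.$$
Thus $P$ is good.

In any sample, at most $Kt$ examples have a label that occurs at most $t$ times. By exchangeability, the label of a fresh example has fewer than $t$ stored points with probability at most $\epsilon$.

Otherwise, the $t$ stored points and the fresh point are i.i.d. from the same class $y$. Among those lying in $G_y$, take a simplex of largest volume in their affine hull. By Cramer's rule, all of them have barycentric coordinates in $[-1,1]$, so they lie in its frame. Hence at most $d+1$ of the $t+1$ points lie in $G_y$ without lying in a frame spanned by other points of $G_y$. The fresh point is one of these with probability at most $\epsilon$.

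A training example therefore has a good item with probability at least
$$\Pr[x\in G_y]-2\epsilon.\tag{2}$$

### B.2 Listing routers

The *behavior* of a router on an item is the part it sends the item to, together with whether it cuts it. Routers and items have constantly many real parameters. By quantifier elimination, the set of items on which two routers behave differently is semialgebraic of constant complexity.

We use two standard facts.

- Such a family has bounded VC dimension, and its traces on a finite set can be listed in polynomial time, with witnesses. The witnesses are algebraic of bounded degree, so sign tests on them take constant time [22].
- For such a family and a fixed $\alpha>0$, a constant-size subset of $I$ that meets every range containing more than $\alpha|I|$ items can be found deterministically in $O(|I|)$ time [23].

Routers$(I)$ computes this subset for $\alpha=\delta\zeta/2$, and lists one router for each possible behavior on it. This takes $O(|I|)$ time. Every grid router then behaves like some listed router on all but $\delta\zeta|I|/2$ items.

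### B.3 Every guess has a safe option

Call an option *safe* if at most a $\delta$ fraction of its items are good.

Consider line 6. If $P$ is not good, its items form a safe option. If $P$ is good, then $P\subseteq C_y$. A good item with another label has its point in another cell, so $W$ contains no good item and is safe.

Consider line 9. If at most $\delta|I|$ live items are good, then $I$ is safe. Suppose more are good. Since line 3 failed, each label holds fewer than $Q\beta|I|=\delta|I|/2$ items, and hence fewer than half of the good items.

Apply Theorem 1 to the good items, with parameter $\delta\zeta/2$. Its router cuts at most $\delta\zeta|I|/2$ good items. Each part misses at least half of the good items, so it receives at most $(1-\delta/2)|I|$ items.

By Section B.2, some listed router cuts at most $\delta\zeta|I|$ good items and sends at most $(1-\delta/4)|I|$ items to each part. Since line 7 failed, this router cuts more than $\zeta|I|$ items. Its cut set is a safe option.

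### B.4 Training error

Consider the tree obtained by always choosing a safe option. If an item is removed by a rule carrying its own label, its example is classified correctly. Indeed, the example follows the item's path, and any earlier rule containing it would already have removed the item. A good item can end in three other ways.

1. *It is deleted by a guess, or removed by a rule with another label.* At each such step, the good items lost are at most a $\delta$ fraction of the items removed. For guesses this is safety, and for rules it follows from lines 3 and 5. The total is at most $\delta N$.

2. *It is cut more than $c$ times.* Each router shrinks the live set by a factor $1-\delta/4$, so a path has at most $T$ routers. Each router cuts at most a $\zeta$ fraction of its items, giving at most $\zeta TN$ cuts overall. At most $\zeta TN/c=\delta N$ items are discarded.

3. *It is still live after $b$ guesses.* Each guess deletes at least $\kappa|I|$ items, and no item is deleted twice. So the sum of $|I|$ over all guesses is at most $N/\kappa$. At most $N/(\kappa b)\le\delta N$ items are live at $b$ guesses.

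At most $3\delta N\le3\epsilon m$ good items are lost. Mistakes add over the children of a router, so the learner's tree makes no more training mistakes than this one. By (2), its expected training error is at most
$$\Pr[x\notin G_y]+5\epsilon.\tag{3}$$

### B.5 Time, size and generalization

Every recursive call shrinks the live set by a factor $1-\kappa$ or more, so the recursion has depth $O(\log m)$. A path has at most $b$ guesses, each with constantly many options. Each training example therefore takes part in $O(\log m)$ calls, at constant cost per call. The total time and memory are $O(m\log K)$, and prediction takes $O(\log K)$ time.

For the one-pass form, store the two samples as they arrive. Then perform $O(\log K)$ steps of this computation during each of the next $m$ arrivals.

Now fix a piece. In the returned tree, the nodes where it has a live item form a subtree that branches only at routers that cut it. By line 1, this subtree has at most $R^c$ nodes at each depth, and
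$$R^c=e^{\eta\delta T/16}=O(m^{\eta/4}).$$
There are at most $KQ$ pieces, and every internal node has a live item. So the tree has at most $S=O(Km^{\eta/4}\log m)$ nodes.

Each test belongs to a fixed semialgebraic family. Trees with at most $S$ nodes therefore produce at most $(mK)^{O(S)}$ error patterns on $m$ labeled examples. By the Vapnik–Chervonenkis inequality, the expected largest gap between training and true error among these trees is
$$O\Big(\sqrt{S\log(mK)/m}\Big)=O\Big(\sqrt{Km^{\eta/4-1}}\,\log m\Big).$$
Since $m^{1-\eta/4}\ge C_0^{3/4}K^{1+\eta/2}$, this is at most $\epsilon$ for every $K$ once $C_0$ is large. Together with (3),
$$\mathbb E\,\mathrm{err}(\tau)\le\Pr[x\notin G_y]+6\epsilon.$$
The learner does not depend on $s$ or on the sets $G_y$, so we may take the infimum over both. ∎
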